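# A short proof of the bias expansion for multifold cross-validation in smooth parametric models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the leave-$m$-out cross-validated loglikelihood for $n$ independent observations, which need not be identically distributed or follow the candidate model. Vidoni (2015) gave three expansions of its mean, for different growth rates of $m$. By putting the observations in random order, we obtain one expansion for all $m$, with remainder $O(n/(n-m)^2)$, from Taylor's formula at a single point and a counting lemma. The regularity conditions are left implicit in that paper. Here they are nonsingular information, five derivatives with bounded sixth moments, and moment bounds on the training estimator and the held-out loglikelihood.

The published formula for fixed $m$ follows. The two formulas for growing $m$ each lack a term, as a normal example shows. We prove them with the term restored and with the published remainders, one of them under a bound on the inverse information matrices that it contains. We also determine when the term may be dropped.

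**Keywords:** cross-validation, Kullback-Leibler risk, likelihood, misspecification, sampling without replacement.

## 1 Introduction

Suppose that a parametric model is to be assessed from $n$ observations. Multifold cross-validation fits it to $k=n-m$ of them, evaluates the fitted loglikelihood on the other $m$, and averages over all splits. Up to sign and an additive constant, the result estimates the Kullback-Leibler risk of the model. The question is how its mean depends on $m$.

The criterion goes back to Geisser and Eddy (1979), and its link with Akaike's criterion for $m=1$ to Stone (1977); see Arlot and Celisse (2010) for a survey. Bias expansions and corrections are given by Burman (1989) and Yanagihara and Fujisawa (2012). More recently, Dæhlen, Hjort and Hobæk Haff (2026) prove a general form of Stone's equivalence. Iyengar, Lam and Wang (2024) and Zou, Rahnama Rad and Maleki (2026) find the order of the bias in nonparametric and high-dimensional problems. These three papers assume identically distributed data, for which the mean of the statistic is simply the risk of a fit to $k$ observations.

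Vidoni (2015) allows both unequal distributions and misspecification, and we know of no other derivation of his results in that generality. For $m=o(n)$ he expands each training estimator about the full-sample estimator, expands the statistic about that estimator, and passes to the pseudo-true value with the help of a separate expansion of the expected maximized loglikelihood. For larger $m$ he gives a second argument, an expansion about the pseudo-true value, which does not cover fixed $m$. Both arguments take formal expectations of remainders that are bounded only in probability.

We show that the expansion about the pseudo-true value is enough for every $m$, once the observations are put in random order. The full-sample estimator, the two auxiliary expansions and the distinction between regimes then disappear. A short lemma controls all the error terms, and two second moments give the answer.

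The calculation also shows that Theorems 3.1 and 3.2 of Vidoni (2015) are false in general as printed. Under the explicit smoothness and moment conditions of Section 2.2, we prove corrected versions over the same ranges of $m$ and with the same remainders. The second also needs a bound on the inverse matrices appearing in its statement. We then give necessary and sufficient conditions for the printed versions.

The ingredients are classical. Reading the average over splits as a random split underlies the repeated learning-testing method of Burman (1989). Solving the likelihood equation by repeated substitution is standard (Barndorff-Nielsen and Cox, 1994, Chapter 5). Moments of means sampled without replacement, and their use in justifying bias approximations, belong to survey sampling (Behnken, 1961; David and Sukhatme, 1974). Our lemma is a variant of these moment bounds that admits a held-out observation, and we prove it in full.

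## 2 Assumptions and preliminary results

### 2.1 Preliminaries

Let $Y_1,\dots,Y_n$ be independent, and let $\ell_i(\omega)=\log f_i(Y_i;\omega)$, $\omega\in\Omega\subseteq\mathbf R^d$, be their loglikelihoods under the candidate model. Expectations refer to the true distribution. Fix $1\le m\le n-1$ and put $k=n-m$.

**Definition 2.1** *For $q\subset\{1,\dots,n\}$ of size $m$, let $(q)$ be its complement and let $\widehat\omega_{(q)}$ be a measurable maximizer of $\sum_{i\notin q}\ell_i$. The cross-validation statistic is*
$$\Psi_m=\binom{n-1}{m-1}^{-1}\sum_q\sum_{i\in q}\ell_i(\widehat\omega_{(q)}).$$

Let $\omega^*$ be the pseudo-true value, which maximizes $\sum_iE\ell_i(\omega)$ and may depend on $n$. The maximum $L=\sum_iE\ell_i(\omega^*)$ is assumed finite. Primes denote derivatives in $\omega$. For a set $S$ of indices, put
$$J_S=-\sum_{i\in S}E\ell_i''(\omega^*),\qquad N_S=E\Big[\Big\{\sum_{i\in S}\ell_i'(\omega^*)\Big\}\Big\{\sum_{i\in S}\ell_i'(\omega^*)\Big\}^T\Big],$$
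and omit the subscript for the whole sample. With $a_i=E\ell_i'(\omega^*)$, define
$$\tau=\operatorname{tr}(J^{-1}N),\qquad \kappa=\sum_{i=1}^na_i^TJ^{-1}a_i .$$
The first quantity is the penalty of Takeuchi (1976). The second appears in Vidoni's formula for $m=1$. It vanishes when all the $a_i$ do, for instance when the $\ell_i$ are identically distributed or the model is correct.

### 2.2 Basic assumptions

We assume the following, with positive constants $c,C,\varepsilon$ that do not depend on $n$ or $m$.

**(A1)** $\sum_ia_i=0$, and the eigenvalues of $J/n$ are at least $c$.

**(A2)** The ball $|\omega-\omega^*|\le\varepsilon$ lies in $\Omega$. On it, $\ell_i$ has continuous partial derivatives of orders one to five, bounded in absolute value by a variable $M_i=M_i(Y_i)$ with $EM_i^6\le C$.

**(A3)** On average over all pairs $(q,i)$ with $i\in q$,
$$E|\widehat\omega_{(q)}-\omega^*|^6\le Ck^{-3},\qquad E|\ell_i(\widehat\omega_{(q)})-\ell_i(\omega^*)|^3\le C .$$

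By (A1) and (A2), $\tau$ and $\kappa$ are nonnegative and bounded.

Vidoni (2015) asks for at least two derivatives, assumes the rate $k^{-1/2}$ in probability, and leaves the remaining regularity conditions implicit. Conditions (A2) and (A3) are our explicit version, and they are stronger than the conditions he lists. Some strengthening is unavoidable, because rates in probability do not control expectations. For Bernoulli data, for example, a training set of zeros and a held-out one occur together with positive probability, so that $E\Psi_m=-\infty$. Section 5 verifies (A3) in two standard settings.

### 2.3 Moments under a random ordering

Throughout, $\pi$ is a uniform random permutation of $\{1,\dots,n\}$, independent of the data, and $E$ includes the average over $\pi$. The lemma says that, inside an expectation, one held-out observation is as small as a training average.

**Lemma 2.1** *Fix an integer $p\ge1$. Let $\xi_1,\dots,\xi_n$ be independent random vectors of fixed dimension, independent of $\pi$, with $\sum_iE\xi_i=0$ and $\max_iE|\xi_i|^p=O(1)$. For $1\le k\le n$ put*
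$$V_j=\xi_{\pi(j)},\qquad W=\frac1k\sum_{j\le k}V_j .$$
*Every product of $p$ coordinates of $W$ has expectation $O(k^{-\lceil p/2\rceil})$. If $k<n$, the same bound holds when one of the $p$ factors is a coordinate of $V_n$ instead.*

The proof is in the Appendix. In particular, $E|W|^p=O(k^{-p/2})$ for even $p$.

## 3 Asymptotic bias of the cross-validation statistic

### 3.1 One expansion for all validation sizes

**Theorem 3.1** *Under (A1)–(A3),*
$$E\Psi_m=L-\frac{n\tau+m\kappa}{2k}-\kappa+O\Big(\frac n{k^2}\Big).\tag{3.1}$$
*The constant in the remainder depends only on $d,c,C,\varepsilon$.*

The proof is in the Appendix. No relation between $m$ and $n$ is imposed. The remainder is $O(n^{-1})$ when $m/n$ stays away from one, and $O(n^{1-2\gamma})$ when $k\asymp n^\gamma$.

### 3.2 The formulas for fixed and growing $m$

In matrix notation, the approximations (3.6), (3.5) and (3.8) of Vidoni (2015) are, respectively,
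$$\begin{aligned}
R_0&=L+\frac\tau2-\binom{n-1}{m-1}^{-1}\sum_q\operatorname{tr}(J^{-1}N_q),\\
R_1&=R_0-\frac12\binom{n-1}{m-1}^{-1}\sum_q\operatorname{tr}(J^{-1}J_qJ^{-1}N_q),\\
R_2&=L-\frac12\binom{n-1}{m-1}^{-1}\sum_q\operatorname{tr}\big(J_{(q)}^{-1}J_qJ_{(q)}^{-1}N_{(q)}\big).
\end{aligned}$$
For $m\asymp n^\delta$ and $k\asymp n^\gamma$, that paper asserts:

- **(V0)** $E\Psi_m=R_0+O(n^{-1})$ for fixed $m$ (its Corollary 3.1);
- **(V1)** $E\Psi_m=R_1+O(n^{-1})$ for $0<\delta<1$ (its Theorem 3.1);
- **(V2)** $E\Psi_m=R_2+O(n^{1-2\gamma})$ for $0<\delta\le1$ and $1/2<\gamma\le1$ (its Theorem 3.2).

Evaluating the three sums and comparing with (3.1) gives the following result.

**Corollary 3.1** *Assume (A1)–(A3) and put $\lambda=m/n$.*

*(i) For fixed $m$, $E\Psi_m=R_0+O(n^{-1})$.*

*(ii) For $m\le n/2$,*
$$E\Psi_m=R_1-\frac{\lambda^2\tau+\lambda(2-\lambda^2)\kappa}{2(1-\lambda)}+O(n^{-1}).$$
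*Hence (V1) holds if and only if $m^2\tau/n+m\kappa=O(1)$.*

*(iii) Suppose that the inverses in $R_2$ exist and that the average of $\|kJ_{(q)}^{-1}\|^6$ over $q$ is bounded. Then, for every $m$,*
$$E\Psi_m=R_2-\kappa+O(n/k^2).$$
*Hence (V2) holds if and only if $\kappa=O(n^{1-2\gamma})$.*

The proof is in the Appendix. When $\kappa=0$, the corollary gives (V2) as printed, and (V1) as printed for $\delta\le1/2$. The next example shows that neither correction can be omitted in general.

**Example 3.1** Let $n$ be even, let $Y_i\sim N((-1)^ib,1)$, and fit the model $N(\omega,1)$. All the assumptions hold, with $\omega^*=0$, $\tau=1$ and $\kappa=b^2$. An exact calculation, given in the Appendix, yields
$$E\Psi_m-R_1=-\frac{m^2}{2nk}\quad\text{if }b=0,\qquad\qquad E\Psi_m-R_2=-\frac{nb^2}{n-1}\quad\text{for every }b.$$
For $b=0$ and $m\sim n^{3/4}$, the error in (V1) has order $n^{-1/2}$, although the data are identically distributed and the model is correct. For $b=1$ and $m\sim n^{1/3}$, the error in (V2) tends to $-1$. In both cases $\widehat\omega_{(q)}-\omega^*=O_p(n^{-1/2})$ along every sequence of splits, so the failure does not come from averaging over splits in (A3).

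## 4 Comments

The statistic $\Psi_m$ is meant to estimate $\eta=\sum_iE\log f_i(Z_i;\widehat\omega)$, where $Z$ is an independent copy of $Y$ and $\widehat\omega$ is the full-sample estimator. The same proof expands this target. Assume (A3) also for $\widehat\omega$, with $k=n$ and with $Z_i$ in place of the held-out observation. In the proof of Theorem 3.1, take $k=n$ and test on $Z_i$, with $i$ drawn uniformly and independently. The centred derivatives of the test loglikelihood are then independent of the training data, so every monomial containing one has mean zero. What remains is $\eta=L-\tau/2+O(n^{-1})$, which is formula (3.2) of Vidoni (2015). The bias is therefore
$$E\Psi_m-\eta=-\kappa-\frac{m}{2k}(\tau+\kappa)+O\Big(\frac n{k^2}\Big).\tag{4.1}$$
In particular, for $m=o(n)$ the bias tends to zero if and only if $\kappa$ does.

The term $-\kappa$ has a simple origin. The mean scores $a_i$ sum to zero, so removing an observation moves the fit away from that observation. The published proof of (V2) loses this effect by treating the expected validation score as zero. The published proof of (V1) neglects relative errors of order $m/n$. In Example 3.1, it replaces $1/k$ by $1/n$ in the formula for $\widehat\omega_{(q)}-\widehat\omega$.

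## 5 Applications

This section verifies the assumptions in two settings and is not used in Section 3. The proofs are in the Appendix. They also cover the full-sample version of (A3) used in Section 4.

### 5.1 Compact parameter spaces

The following conditions are of the kind used by White (1994), to whom Vidoni (2015) refers for regularity assumptions.

**Proposition 5.1** *Assume (A1) and (A2). Let $\Omega$ be compact, with $|\ell_i(\omega)-\ell_i(\tilde\omega)|\le M_i|\omega-\tilde\omega|$ on $\Omega$. Suppose that for each $t>0$ there is $c_t>0$, independent of $n$, such that*
$$\frac1n\sum_iE\{\ell_i(\omega)-\ell_i(\omega^*)\}\le-c_t\qquad\text{whenever }|\omega-\omega^*|\ge t .$$
*Then (A3), and hence (3.1), holds uniformly in $m$.*

### 5.2 Normal linear regression

Let $Y_i\sim N(\mu_i,\sigma_0^2)$ with fixed $\sigma_0>0$, and fit $N(x_i^T\beta,\sigma^2)$ with $\omega=(\beta,\sigma^2)$ unrestricted. Let $e_i=\mu_i-x_i^T\beta^*$ be the least-squares residuals of the true means, and let $h_i$ be the leverages of the full design. Put $s^2=n^{-1}\sum_ie_i^2$, so that $\sigma^{*2}=\sigma_0^2+s^2$.

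**Proposition 5.2** *Suppose that the $x_i$ and $\mu_i$ are uniformly bounded, and that the eigenvalues of $k^{-1}\sum_{i\notin q}x_ix_i^T$ are bounded away from zero, uniformly in $n$ and $q$. Then (A1)–(A3) hold for all sufficiently large $k$, and*
$$\kappa=\frac1{\sigma^{*2}}\sum_ih_ie_i^2+\frac1{2n\sigma^{*4}}\sum_i(e_i^2-s^2)^2 .$$

If the model has an intercept, then $h_i\ge1/n$ and $\kappa\ge s^2/\sigma^{*2}$. By (4.1), an underfitted regression with $s^2$ bounded away from zero has a nonvanishing bias for every $m=o(n)$, whether $m$ is fixed or growing.

## A Appendix

**Proof of Lemma 2.1.** Append the coordinates of $E\xi_i$ to $\xi_i$. The hypotheses persist, and every coordinate of $E(V_j\mid\pi)$ is now a coordinate of $V_j$.

We claim that a product of $p$ coordinates of $V_1,\dots,V_n$ involving $r$ distinct subscripts has expectation $O(k^{\lfloor p/2\rfloor-r})$. For $r\le p/2$ this follows from Hölder's inequality. For $r>p/2$, some subscript $j$ occurs only once. Let $A$ be the set of the other $r-1$ subscripts. Since $\sum_iE\xi_i=0$,
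$$E\{V_j\mid(\pi(t),V_t)_{t\in A}\}=-\frac1{n-r+1}\sum_{t\in A}E(V_t\mid\pi).$$
The expectation is therefore $O(1/n)$ times a sum of $r-1$ expectations of the same kind, each with $r-1$ distinct subscripts. As $k\le n$, the claim follows by induction on $r$.

Now write out the averages in the product of the lemma. Whether or not one factor comes from $V_n$, the terms with $r$ distinct subscripts have total weight $O(k^{r-p})$. Each $r$ thus contributes $O(k^{\lfloor p/2\rfloor-p})=O(k^{-\lceil p/2\rceil})$. □

**Proof of Theorem 3.1.** The eigenvalues of $J/n$ are bounded above and away from zero. After an affine change of parameter, which affects only the constants in the assumptions, we may take $\omega^*=0$, $J=nI$ and $\varepsilon\le1$.

*Random ordering.* Put $g_j=\ell_{\pi(j)}$ and $q=\{\pi(k+1),\dots,\pi(n)\}$. Let $\Delta=\widehat\omega_{(q)}$ and $D=g_n(\Delta)-g_n(0)$. The pair $(q,\pi(n))$ is uniform over the $n\binom{n-1}{m-1}$ pairs in Definition 2.1, so
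$$E\Psi_m=L+n\,ED.\tag{A.1}$$

For $1\le r\le4$, split the $r$-th derivative into its mean and a centred part:
$$g_j^{(r)}(0)=K^{(r)}+V_j^{(r)},\qquad K^{(r)}=\frac1n\sum_iE\ell_i^{(r)}(0).$$
The $K^{(r)}$ are bounded, with $K^{(1)}=0$ and $K^{(2)}=-I$. Let $V_j$ collect the four blocks $V_j^{(r)}$, and let $W$ be the average of $V_1,\dots,V_k$. Write $u_j=V_j^{(1)}$ and $U=W^{(1)}$ for the scores. Finally, put
$$\rho=|W|+|\Delta|,\qquad M=1+M_{\pi(n)}+\frac1k\sum_{j\le k}M_{\pi(j)} .$$
Lemma 2.1, (A2) and (A3) give $E\rho^6=O(k^{-3})$, $EM^6=O(1)$ and $E|D|^3=O(1)$.

*Taylor expansion.* The bounds in this step are pointwise, with nonrandom constants. We write $Tv^r$ for the array $T$ applied to $r$ copies of the vector $v$.

Suppose first that $\rho<\varepsilon$. The training score vanishes at $\Delta$, and Taylor's formula turns this equation into
$$\Delta=U+F(\Delta)+O(M\rho^4),$$
$$F(v)=W^{(2)}v+\tfrac12(K^{(3)}+W^{(3)})v^2+\tfrac16(K^{(4)}+W^{(4)})v^3 .$$
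Here $F(0)=0$, and $F$ has Lipschitz constant $O(\rho)$ on arguments of size $O(\rho)$. We obtain in turn $\Delta=U+O(M\rho^2)$, then $\Delta=U+F(U)+O(M\rho^3)$, and then
$$\Delta=U+F(U+F(U))+O(M\rho^4).$$
The middle term is a polynomial in $W$ with bounded nonrandom coefficients and no terms of degree below two. Substitute this expression into
$$D=u_n^T\Delta-\tfrac12|\Delta|^2+\tfrac12V_n^{(2)}\Delta^2+\tfrac16(K^{(3)}+V_n^{(3)})\Delta^3+O(M\rho^4),$$
whose coefficients are $O(M)$, and move all monomials of degree at least four in $W$ to the remainder. This gives
$$D=u_n^TU-\tfrac12|U|^2+Q+O\{(M^2+|D|)\rho^4\}.\tag{A.2}$$
Here $Q$ is a linear combination, with bounded nonrandom coefficients, of products of coordinates of the three types
$$WWW,\qquad V_nWW,\qquad V_nWWW.\tag{A.3}$$
Relation (A.2) also holds when $\rho\ge\varepsilon$, because its polynomial terms are then $O(M\rho^4)$ and $D=O(|D|\rho^4)$.

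*Expectation.* Lemma 2.1 with $p=3,4$ gives $EQ=O(k^{-2})$. By Hölder's inequality, the remainder in (A.2) has mean at most a constant times
$$\{E(M^2+|D|)^3\}^{1/3}(E\rho^6)^{2/3}=O(k^{-2}).$$
For the two leading terms, independence and $\sum_ia_i=0$ give
$$E|u_j|^2=\tau+\kappa,\qquad E\,u_j^Tu_t=\frac1{n(n-1)}\sum_{i\ne i'}a_i^Ta_{i'}=-\frac\kappa{n-1}\quad(j\ne t).$$
Consequently
$$E\,u_n^TU=-\frac\kappa{n-1},\qquad E|U|^2=\frac1k\Big(\tau+\frac{m\kappa}{n-1}\Big).\tag{A.4}$$
Insert these values in (A.2) and (A.1). Replacing $n/(n-1)$ by one costs $O(1/k)=O(n/k^2)$, and (3.1) follows. □

**Proof of Corollary 3.1.** We keep the notation and the normalization above, which leaves $R_0,R_1,R_2$ unchanged. The operation $\binom{n-1}{m-1}^{-1}\sum_q$ is $n/m$ times the average over $q$. The matrices $B_j=I-J_{\{\pi(j)\}}$ are bounded and sum to zero, so we may append them to the $V_j$. Let $B$ be their training average.

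(i), (ii) Let $\tilde U$ and $\tilde B$ be the averages of $u_j$ and $B_j$ over the $m$ validation positions. By definition,
$$R_0=L+\frac\tau2-mE|\tilde U|^2,\qquad R_1=R_0-\frac{m^2}{2n}E\{\tilde U^T(I-\tilde B)\tilde U\}.$$
Exchange the roles of $k$ and $m$ in (A.4) and in Lemma 2.1. This gives $mE|\tilde U|^2=\tau+(1-\lambda)\kappa+O(n^{-1})$ and $E\,\tilde U^T\tilde B\tilde U=O(m^{-2})$. Hence, for $m\le n/2$ and up to errors $O(n^{-1})$,
$$R_0=L-\frac\tau2-(1-\lambda)\kappa,\qquad R_1=R_0-\frac\lambda2\{\tau+(1-\lambda)\kappa\},\qquad E\Psi_m=L-\frac{\tau+(2-\lambda)\kappa}{2(1-\lambda)},$$
the last by (3.1). Subtraction proves both expansions. The criterion for (V1) follows because $\tau,\kappa\ge0$.

(iii) Put $G=kJ_{(q)}^{-1}=(I-B)^{-1}$. Since $\pi(n)$ is uniform on $q$,
$$R_2=L-\frac n2E\{(GU)^T(I-B_n)GU\}.$$
The identity $G=I+B+B^2G$ and the boundedness of $B$ and $B_n$ show that the quadratic form equals $|U|^2$, plus terms of the types (A.3), plus $O\{(1+\|G\|^2)|W|^4\}$. Lemma 2.1 and Hölder's inequality give $R_2=L-\frac n2E|U|^2+O(n/k^2)$. Thus $E\Psi_m-R_2=nE\,u_n^TU+O(n/k^2)=-\kappa+O(n/k^2)$. □

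**Calculation for Example 3.1.** Here $J_S=|S|$, $u_j=Y_{\pi(j)}$, $\Delta=U$ and $D=u_nU-U^2/2$ exactly. Condition (A3) follows from Lemma 2.1, and the other conditions are immediate. Also $R_2=L-\frac n2EU^2$ exactly, so (A.1) and (A.4) give $E\Psi_m-R_2=-nb^2/(n-1)$. If $b=0$, they give $E\Psi_m=L-n/(2k)$, while $N_q=m$ gives $R_1=L-(1+m/n)/2$. □

**Proof of Proposition 5.1.** Normalize as above and put $\bar g(\omega)=k^{-1}\sum_{j\le k}\{g_j(\omega)-g_j(0)\}$. By Lemma 2.1 and Markov's inequality, a training average of variables with bounded sixth moments lies within any fixed distance of its mean, except with probability $O(k^{-3})$.

Apply this first to the $M_i$ and to the $\ell_i''(0)$. Outside an event of probability $O(k^{-3})$, $\bar g$ then has a bounded Lipschitz constant, and $-\bar g''\succeq I/2$ on a ball $|\omega|\le t$ of fixed radius. Apply it next to the values of $\bar g$ on a sufficiently fine net, of bounded size, in $\{\omega\in\Omega:|\omega|\ge t\}$. Outside another such event, $\bar g<0$ on this whole set.

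It follows that $|\Delta|<t$, and $0\le\bar g(\Delta)\le U^T\Delta-|\Delta|^2/4$ gives $|\Delta|\le4|U|$. On the exceptional events $|\Delta|\le\operatorname{diam}\Omega$. Hence $E|\Delta|^6=O(k^{-3})$. Finally, $|D|\le M_{\pi(n)}\operatorname{diam}\Omega$. □

**Proof of Proposition 5.2.** Averaging over $q$ shows that $n^{-1}\sum_ix_ix_i^T$ has eigenvalues bounded away from zero. Thus $\beta^*$ and $\sigma^{*2}$ are bounded. Differentiation gives
$$a_i=\Big(\frac{x_ie_i}{\sigma^{*2}},\ \frac{e_i^2-s^2}{2\sigma^{*4}}\Big),\qquad J=\operatorname{diag}\Big(\frac{\sum_ix_ix_i^T}{\sigma^{*2}},\ \frac n{2\sigma^{*4}}\Big),$$
which proves (A1) and the formula for $\kappa$. Condition (A2) holds with $M_i$ a constant multiple of $1+Y_i^2$.

Put $r_i=Y_i-x_i^T\beta^*$, and let $T$ be the training average of the vectors $(x_ir_i,\ r_i^2-\sigma^{*2})$. Their means sum to zero, so Lemma 2.1 gives $E|T|^p=O(k^{-p/2})$ for every even $p$. The least-squares formulas give $|\widehat\omega_{(q)}-\omega^*|=O(|T|+|T|^2)$. This proves the first part of (A3) and bounds every fixed moment of $\widehat\omega_{(q)}$.

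Given $q$, the variable $k\widehat\sigma^2_{(q)}/\sigma_0^2$ is noncentral chi-squared with $k-d+1$ degrees of freedom, and so is stochastically at least as large as the central one. Any fixed moment of $\widehat\sigma_{(q)}^{-2}$ is therefore bounded for large $k$. The second part of (A3) follows from Hölder's inequality, since $|\ell_i(\widehat\omega_{(q)})-\ell_i(\omega^*)|$ is bounded by a fixed polynomial in $|Y_i|$, $|\widehat\omega_{(q)}|$ and $\widehat\sigma_{(q)}^{-2}$. □
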